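# How Much Slack Absorbs Simulation Error? Sharp Limits for Sampler-Robust Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampler-Robust Optimization (SRO), introduced by Zhang and Li (2026), certifies a decision by its worst simulated loss over a neighborhood of generators. Its guarantee subtracts the slack created by robustification from a covering-number correction. We determine how far this correction can be reduced, for Gaussian latent noise and in the worst case over Lipschitz generators. Under the original assumptions, it is optimal up to an absolute constant on every compact decision set. For convex problems, we replace the covering number by the number of affine functions needed to approximate the true objective.

We then find the optimal correction, up to constants, for long-only portfolios with quadratic utility and bounded returns. Let there be $d$ assets and $N$ scenarios, with $d$ and $N/\log d$ above an absolute constant. For $N\le d^3$ the answer is $(\log(ed^3/N)/N)^{1/3}$, although each sampler has Monte Carlo error $O(\sqrt{\log d/N})$. Slack of this larger order can leave the order of the error unchanged. We construct two correctly specified generators with that much slack and the same output law at every parameter. Each with probability at least $0.9$, one certificate is valid, while the other understates the loss of every exact SRO solution by order $\sqrt{\log d/N}$.

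## 1 Introduction

A decision based on a generative model is usually evaluated on a finite batch of simulated scenarios. Zhang and Li (2026) propose to minimize the worst such evaluation over a ball of generator parameters. They show that the resulting value bounds the true loss, up to a simulation correction minus a *population slack*. The slack is the least margin by which the robust objective exceeds the true one. Their correction does not depend on the number of generator parameters, and they interpret the subtraction as absorption of Monte Carlo error.

This raises a quantitative question. The correction comes from a single covering of the decision set, and it can be much larger than the Monte Carlo error of any one sampler. For portfolios of $d$ assets and $N=d$ scenarios, the correction is of constant order while the Monte Carlo error tends to zero. One would expect a finer argument to close the gap, so that slack comparable to the Monte Carlo error suffices.

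Earlier work encourages this expectation. For a single distribution, chaining gives uniform error of order $\sqrt{d/N}$ on a ball, without the logarithm incurred by a single covering (Cheng et al., 2026). Convexity gives further gains at empirical minimizers (Carmon et al., 2024). Divergence and Wasserstein balls around the empirical distribution yield certificates with margins essentially of order $N^{-1/2}$ (Duchi and Namkoong, 2019; Gao, 2023). None of these results covers an arbitrary family of samplers. Stability bounds for minimax learning need structure in the inner maximization, such as concavity (Ozdaglar et al., 2022). The later framework of Zhang, Li and Jin (2026) bounds the loss an adversary can add and analyzes a solver on fixed batches. We know of no lower bound for the SRO correction.

We show that the expectation holds for linear portfolio losses and fails in general. When the true objective is curved, different decisions can owe their slack to different samplers. Among many such decisions, one will have all of its slack erased by the simulation.

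**Contributions.** We prove three groups of results, all for Gaussian latent noise and Lipschitz generators.

- Under the assumptions of Zhang and Li, their correction is optimal up to an absolute constant on every compact decision set. On a fixed set with nonempty interior, its leading constant is also optimal as $N\to\infty$.
- For convex problems, we give a certificate governed by polyhedral approximation of the true objective and by the error of a single sampler.
- For long-only portfolios with bounded returns and large $d$ and $N/\log d$, we prove matching upper and lower bounds. Up to logarithms, the optimal correction is $N^{-1/2}$ for linear utility, $N^{-1/3}$ for quadratic utility when $N\le d^3$, and $N^{-1/4}$ for a kinked utility when $N\le d^2$. In the quadratic case, the validity of the certificate is not determined by the output laws.

## 2 Optimal Sampler-Robust Certificates

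### 2.1 Slack and correction

We fix the context and omit it from the notation. An *instance* consists of a decision set $\mathcal W\subset\mathbb R^d$, a loss $f$, a generator $G_\theta$, a ball $\Theta_\rho(\hat\theta)$ and a true parameter $\theta^\star$. For independent standard Gaussian vectors $z,z_1,\dots,z_N$, write

$$
J_\theta(\omega)=\mathbb E f(\omega,G_\theta(z)),\qquad
\hat J_\theta(\omega)=\frac1N\sum_{j=1}^N f(\omega,G_\theta(z_j)).
$$

Let $U$ and $\hat U_N$ be the suprema of $J_\theta$ and $\hat J_\theta$ over the ball, and let $J^\star=J_{\theta^\star}$. An *SRO decision* is a minimizer $\hat\omega$ of $\hat U_N$. The slack and the error of the certificate are

$$
\bar\mu=\inf_{\mathcal W}(U-J^\star),\qquad
\Gamma_N=\sup_{\mathcal W}(J^\star-\hat U_N).
$$

The *optimal correction* $\mathcal E_N$ of a class of instances is the infimum of the numbers $\varepsilon\ge0$ for which every instance in the class satisfies

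$$
\mathbb P(\Gamma_N\le\varepsilon-\bar\mu)\ge0.9. \tag{2.1}
$$

Suppose the ball covers the true law, and the loss is $L$-Lipschitz in the decision and $\sigma$-Lipschitz in the latent noise. Let $N_{\mathcal W}(\varepsilon)$ be the covering number of $\mathcal W$. Theorem A.1 of Zhang and Li (2026), whose assumptions are listed in our Appendix A.1, gives

$$
\mathcal E_N\le\varepsilon_N(\mathcal W):=\inf_{\varepsilon>0}
\left\{\sigma\sqrt{\frac{2\log(10N_{\mathcal W}(\varepsilon))}{N}}+2L\varepsilon\right\}. \tag{2.2}
$$

### 2.2 Worst-case generators

The formal versions of the next two results, and their proofs, are in Appendix A.

**Theorem 2.1 (Informal).** *Under these assumptions alone, $\mathcal E_N$ is within an absolute constant of $\varepsilon_N(\mathcal W)$ for every compact $\mathcal W$ and every $N$. For a fixed $\mathcal W$ with nonempty interior, the ratio tends to one as $N\to\infty$.*

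Chaining therefore cannot improve (2.2). Nearby decisions may have worst-case samplers whose simulation errors are independent.

**Convex losses.** Let $A(\eta)$ be the least number of affine functions whose maximum lies between $J^\star-\eta$ and $J^\star$ on $\mathcal W$. The Monte Carlo error of a single sampler is measured by

$$
R_N=\sup_{\theta\in\Theta_\rho(\hat\theta)}\mathbb E\sup_{\mathcal W}(J_\theta-\hat J_\theta).
$$

**Theorem 2.2 (Informal).** *If, in addition, $\mathcal W$ is convex and the loss is convex in the decision, then for each $\eta>0$, with probability at least $0.9$,*

$$
\Gamma_N\le R_N+\eta+\sigma\sqrt{\frac{2\log(10A(\eta))}{N}}-\bar\mu .
$$

When $J^\star$ is affine, $A(\eta)=1$ and slack offsets the Monte Carlo error one for one. Any further cost comes from the curvature of $J^\star$. The next section shows that this cost is real.

## 3 Portfolio Optimization

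### 3.1 Formulation and rates

Let $\mathcal W$ be the long-only simplex, let generated returns lie in $[-1,1]^d$, and let $f(\omega,y)=\varphi(\omega^\top y)$. Zhang and Li use the utility $\pi-5\pi^2$ and data clipped to $[-0.1,0.1]$. After rescaling by ten, their loss is $\varphi(t)=-t+t^2/2$. Define

$$
r(d,N)=
\begin{cases}
\left(\dfrac{\log(ed^3/N)}{N}\right)^{1/3},&N\le d^3,\\[3mm]
\left(\dfrac{d\log(eN/d^3)}{N}\right)^{1/2},&N>d^3.
\end{cases} \tag{3.1}
$$

**Theorem 3.1 (Informal).** *Let $d$ and $N/\log d$ exceed an absolute constant. Over Lipschitz generators with bounded returns, the optimal correction has the following order.*

| Utility | $\varphi(t)$ | Order of $\mathcal E_N$ |
|---|---|---|
| Linear | $-t$ | $(\log d/N)^{1/2}$ |
| Quadratic | $-t+t^2/2$ | $r(d,N)$ |
| Kinked, for $N\le d^2$ | $-t+\lvert t\rvert/2$ | $(\log(ed^2/N)/N)^{1/4}$ |

By comparison, (2.2) is at least of order $\min\{1,\sqrt{d/N}\}$, because the simplex has $\ell_1$ entropy of order $d$ at a constant scale. Appendix B contains the formal statements and proofs. For quadratic utility, it also gives two-sided bounds for each fixed market with suitably bounded returns.

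**Origin of the cube root.** Consider portfolios spread equally over $s\ll d$ assets. One can select $\exp(cs\log(d/s))$ of them at mutual squared distance of order $1/s$. Curvature allows each to have its own worst-case samplers, with a margin of order $1/s$ over the others. The most underestimated group of samplers is too low by order $\sqrt{s\log(d/s)/N}$. Equating the two quantities gives the first line of (3.1).

### 3.2 Identical laws, different certificates

**Theorem 3.2 (Informal).** *In the quadratic case of Theorem 3.1, there are two correctly specified generators with the same output law at every parameter and slack at least $c\,r(d,N)$. For the first, with probability at least $0.9$, every SRO decision satisfies*

$$
J^\star(\hat\omega)\ge\hat U_N(\hat\omega)+c\sqrt{\log d/N}.
$$

*For the second, with probability at least $0.9$, $J^\star\le\hat U_N-c\,r(d,N)$ on all of $\mathcal W$.*

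The two generators differ only in how their perturbations share latent noise. This is an effect of common random numbers, a classical topic in simulation (Glasserman and Yao, 1992).

**Three regimes of the slack.** For quadratic utility, the worst case behaves as follows.

1. *Small slack,* $\bar\mu\lesssim\sqrt{\log d/N}$. The certificate can be wrong by the order of the Monte Carlo error, and by no more.
2. *Moderate slack,* up to order $r(d,N)$. The error can remain of the same order, even when the slack is polynomially larger.
3. *Large slack,* $\bar\mu\ge C\,r(d,N)$. The uncorrected certificate is valid with probability at least $0.9$.

**Scope.** The lower bounds use constructed generators. Those of Theorem 3.2 have $O(d\log N)$ parameters and latent coordinates. Better guarantees for particular architectures, or for a fixed latent dimension, are not excluded. Statements about $\hat\omega$ concern exact minimizers. The constants are not optimized, and we make no numerical claim about the experiments of Zhang and Li.

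## 4 Conclusion

The SRO correction cannot be improved beyond a constant under its original assumptions. Convexity permits a large improvement, which is limited by the curvature of the true objective. For bounded quadratic-utility portfolios with many assets and $\log d\ll N\le d^3$, the slack that guarantees a valid certificate follows a cube-root law. Below that level, the output laws alone do not determine whether the certificate is reliable.

## A Formal Guarantees and Proofs

### A.1 Assumptions and setup

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. The symbols $\lesssim$ and $\asymp$ hide such constants. A bar over a latent variable denotes its sample mean. Instances may have any finite latent and parameter dimensions. They satisfy the assumptions of Zhang and Li:

- **(A0)** Some parameter in $\Theta_\rho(\hat\theta)$ generates the true law.
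- **(A1)** $\mathcal W$ has finite covering numbers. We take it to be nonempty and compact.
- **(A2)** $f$ is $L$-Lipschitz in $\omega$.
- **(A3)** $f$ is $L_y$-Lipschitz in $y$.
- **(A4)** Each $G_\theta$ in the ball is $L_z$-Lipschitz for the Euclidean norm on $z$. We put $\sigma=L_yL_z$.
- **(A5)** The supremum defining $U(\omega)$ is attained.

We use Gaussian concentration: a $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2K^2)}$. For this and the other standard inequalities below, see Boucheron et al. (2013).

The following lemma lets us specify an instance by a finite list of samplers.

**Lemma A.1.** *Let the outcome space be convex and let $f$ be convex in $y$. Let $Y_0,\dots,Y_T$ be $L_z$-Lipschitz samplers, with $T\ge1$. For every $\rho>0$ there is a generator with $p=\lceil\log_2(T+1)\rceil$ parameters, a Euclidean parameter ball, $\hat\theta=\theta^\star=0$ and $G_0=Y_0$ that satisfies (A0), (A4) and (A5). Its $U$ and $\hat U_N$ are the maxima of the corresponding objectives of $Y_0,\dots,Y_T$.*

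*Proof.* Take a maximal subset of the ball that contains $\theta_0=0$ and has mutual distances greater than $\rho/2$. By volume, it has at least $2^p$ points. Choose nonzero points $\theta_1,\dots,\theta_T$ in it and set

$$
G_\theta=Y_0+\sum_{l=1}^T\bigl(1-4\|\theta-\theta_l\|_2/\rho\bigr)_+(Y_l-Y_0).
$$

Then $G_{\theta_l}=Y_l$, and each $G_\theta$ is a convex combination of $Y_0$ and one other sampler. The claims follow from convexity of $f$ in $y$. ∎

### A.2 Formal theorems

**Theorem A.2 (Optimality on every decision set).** *Fix a compact set $\mathcal W\subset\mathbb R^d$, a norm, and $L,\sigma>0$. For the class of all instances satisfying (A0)–(A5) with these data, and every $N\ge1$,*

$$
c\,\varepsilon_N(\mathcal W)\le\mathcal E_N\le\varepsilon_N(\mathcal W).
$$

*If $\mathcal W$ has nonempty interior, then $\mathcal E_N$ and $\varepsilon_N(\mathcal W)$ both equal $(1+o(1))\,\sigma\sqrt{d\log N/N}$ as $N\to\infty$.*

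**Theorem A.3 (Convex certificate).** *Suppose (A0)–(A5) hold, $\mathcal W$ is convex and each $f(\cdot,y)$ is convex. For $\eta>0$ and $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$:*

$$
\Gamma_N\le R_N+\eta+\sigma\sqrt{2\log(A(\eta)/\delta)/N}-\bar\mu, \tag{A.1}
$$

$$
\Gamma_N\le R_N+\sigma\sqrt{2\log(1/\delta)/N}. \tag{A.2}
$$

### A.3 Proof of Theorem A.2

The upper bound is (2.2). For the lower bound, fix $\gamma\in(0,1)$ and points $\omega_1,\dots,\omega_M\in\mathcal W$, $M\ge2$, at mutual distances greater than $\varepsilon$. Put

$$
t=\sqrt{2\log M/N},\qquad s=\min\{\sigma,L\varepsilon/(6t)\},\qquad m=(1-\gamma)st.
$$

Take the outcome space $\mathbb R\times[0,1]^M$ with norm $|y_0|+(L\varepsilon/2)\max_{l\ge1}|y_l|$, and let

$$
f(\omega,y)=y_0-L\sum_{l=1}^M y_l\bigl(\varepsilon/2-\|\omega-\omega_l\|\bigr)_+.
$$

At most one summand is nonzero, so the sum is also a maximum. Hence $f$ is $L$-Lipschitz in $\omega$. It is linear and $1$-Lipschitz in $y$. Apply Lemma A.1 to

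$$
Y_0(z)=(sz^{(0)},0),\qquad Y_l(z)=(m+sz^{(l)},\mathbf 1-e_l),\quad 1\le l\le M,
$$

where $z^{(0)},\dots,z^{(M)}$ are the latent coordinates. At each $\omega$, the sum in $f$ vanishes for some $Y_l$ with $l\ge1$. Thus $J^\star\equiv0$, $U\equiv m$ and $\bar\mu=m$.

Consider the event

$$
\min_{l\ge1}\bar z^{(l)}\le-(1-\gamma/2)t,\qquad
\max_{l\ge1}\bar z^{(l)}\le t,\qquad
-\gamma t/2\le\bar z^{(0)}<0.
$$

Its probability does not depend on $N$ and tends to $1/2$ as $M\to\infty$. It therefore exceeds $0.1$ for $M\ge M_0(\gamma)$.

On this event, let $l\ge1$ minimize $\bar z^{(l)}$. At $\omega_l$, the empirical loss of $Y_l$ is at most $-\gamma st/2$. That of every other $Y_{l'}$ with $l'\ge1$ is at most $2st-L\varepsilon/2\le-st$. Hence $\hat U_N(\omega_l)=s\bar z^{(0)}<0$, so $\Gamma_N>0$. By (2.1),

$$
\mathcal E_N\ge m=(1-\gamma)\min\left\{\sigma\sqrt{2\log M/N},\,L\varepsilon/6\right\}
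\quad\text{if }M\ge M_0(\gamma). \tag{A.3}
$$

A maximal separated set is a cover, so we may take $M=N_{\mathcal W}(\varepsilon)$.

Now let $u=\sup_{\varepsilon>0}\min\{L\varepsilon,\sigma\sqrt{\log N_{\mathcal W}(\varepsilon)/N}\}$. For $\varepsilon>u/L$, the second entry is at most $u$. Letting $\varepsilon\downarrow u/L$ in (2.2) gives

$$
\varepsilon_N(\mathcal W)\le4u+3\sigma/\sqrt N.
$$

The instance with $f(\omega,y)=y$ and $G_\theta(z)=\sigma z^{(0)}$ shows that $\mathcal E_N\ge\sigma/\sqrt N$. Choose $\varepsilon$ at which the minimum defining $u$ is at least $u/2$. If $N_{\mathcal W}(\varepsilon)\ge M_0(1/2)$, then (A.3) gives $\mathcal E_N\ge u/24$. Otherwise $u\lesssim\sigma/\sqrt N$. In both cases $\varepsilon_N(\mathcal W)\lesssim\mathcal E_N$.

If $\mathcal W$ has interior, then $\log N_{\mathcal W}(\varepsilon)=(1+o(1))\,d\log(1/\varepsilon)$ as $\varepsilon\downarrow0$. Take $\varepsilon=N^{-1/2}$ in (2.2) and $\varepsilon=N^{-1/2}\log N$ in (A.3). Let $N\to\infty$, and then let $\gamma\downarrow0$. ∎

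### A.4 Proof of Theorem A.3

Let $a_1,\dots,a_{A(\eta)}$ be affine functions as in the definition of $A(\eta)$, and fix $\gamma>0$. For each $l$ we have $U\ge a_l+\bar\mu$. The relatively open sets $\{J_\theta-a_l>\bar\mu-\gamma\}$ therefore cover $\mathcal W$, and finitely many of them suffice.

Let $\pi$ range over probability vectors on these finitely many parameters. The function $\sum_\theta\pi_\theta J_\theta(\omega)-a_l(\omega)$ is continuous, convex in $\omega$ and linear in $\pi$. Both domains are compact and convex, so the minimum and maximum can be exchanged (Sion, 1958). This gives a deterministic $\pi^l$ with

$$
\sum_\theta\pi^l_\theta J_\theta\ge a_l+\bar\mu-\gamma\quad\text{on all of }\mathcal W.
$$

The variable $Z_l=\sup_{\mathcal W}\sum_\theta\pi^l_\theta(J_\theta-\hat J_\theta)$ has mean at most $R_N$. It is $(\sigma/\sqrt N)$-Lipschitz in $(z_1,\dots,z_N)$. By concentration and a union bound, with probability at least $1-\delta$,

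$$
\max_lZ_l\le R_N+\sigma\sqrt{2\log(A(\eta)/\delta)/N}.
$$

Since $\hat U_N$ dominates every mixture of the $\hat J_\theta$,

$$
\hat U_N\ge\max_l(a_l+\bar\mu-\gamma-Z_l)\ge J^\star-\eta+\bar\mu-\gamma-\max_lZ_l.
$$

Thus (A.1), with an additional $\gamma$ on the right, holds with probability at least $1-\delta$. Let $\gamma\downarrow0$.

For (A.2), let $\theta$ be the parameter in (A0). Then $\Gamma_N\le\sup_{\mathcal W}(J_\theta-\hat J_\theta)$, and concentration applies directly. ∎

## B Portfolio Bounds and Proofs

### B.1 Assumptions and setup

Call $\varphi:[-1,1]\to\mathbb R$ *admissible* if it is convex and $2$-Lipschitz, $\varphi(0)=0$, and its slopes on $[-1/2,1/2]$ lie in $[-3/2,-1/2]$. The three losses in Theorem 3.1 are admissible.

A *portfolio instance* has the simplex $\mathcal W$ with the $\ell_1$ norm, outcomes in $[-1,1]^d$ with the $\ell_\infty$ norm, and loss $f(\omega,y)=\varphi(\omega^\top y)$. It satisfies (A0)–(A5) with $L_z=1$ and $L=L_y=2$. We assume $d,N\ge2$.

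Put $b=1/50$ and $\chi(x)=\max\{-1,\min\{x,1\}\}$. A *market* is a $1$-Lipschitz sampler $X(z')$ with values in $[-b,b]^d$. The *independent market* is $X_i=b\chi(z'^{(i)})$. Its coordinates are independent and centered, and their variance $\tau^2$ is an absolute constant.

The *midpoint gap* of two portfolios is

$$
D(\omega,\omega')=\frac{J^\star(\omega)+J^\star(\omega')}{2}-J^\star\!\left(\frac{\omega+\omega'}2\right).
$$

For quadratic utility and true returns $X$, it equals $\frac18\mathbb E((\omega-\omega')^\top X)^2$.

### B.2 Formal theorems

There is an absolute constant $C_0$ for which the following statements hold.

**Theorem B.1 (Optimal rates).** *Let $d\ge C_0$ and $N\ge C_0\log d$. Over all portfolio instances with the given loss:*

1. *If $\varphi(t)=-t$, then $\mathcal E_N\asymp\sqrt{\log d/N}$.*
2. *If $\varphi(t)=-t+t^2/2$, then $\mathcal E_N\asymp r(d,N)$.*
3. *If $\varphi(t)=-t+|t|/2$ and $N\le d^2$, then $\mathcal E_N\asymp(\log(ed^2/N)/N)^{1/4}$.*

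**Theorem B.2 (Failure of absorption).** *Let utility be quadratic, $d\ge C_0$ and $N\ge C_0\log d$. There are two portfolio instances with the same output law at every $\theta$, with $\hat\theta=\theta^\star$, and with $\bar\mu\ge c\,r(d,N)$. Both have a Euclidean parameter ball and $O(d\log N)$ parameters and latent coordinates. Each of the following holds with probability at least $0.9$:*

1. *In the first instance, every SRO decision satisfies $J^\star(\hat\omega)-\hat U_N(\hat\omega)\ge c\sqrt{\log d/N}$.*
2. *In the second instance, $\Gamma_N\le-c\,r(d,N)$.*

*Moreover, every portfolio instance satisfies $\Gamma_N\le C\sqrt{\log d/N}$ with probability at least $0.9$.*

**Theorem B.3 (A fixed market).** *Let utility be quadratic and let $X$ be any market. Let $M(\eta)$ be the largest number of portfolios with pairwise midpoint gaps greater than $\eta$, and put $r_X=\inf\{\eta>0:\log M(\eta)\le N\eta^2\}$. Over all portfolio instances whose true law is that of $X$,*

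$$
c\,r_X-C\sqrt{\log N/N}\le\mathcal E_N\le C\,r_X+C\sqrt{\log d/N}.
$$

The equation defining $r_X$ has the form familiar from minimax estimation (Yang and Barron, 1999).

### B.3 Proof of the upper bounds

For any sampler $Y$ and independent random signs $\epsilon_j$, symmetrization, contraction and the sub-Gaussian maximal inequality give

$$
\mathbb E\sup_{\mathcal W}(J_Y-\hat J_Y)\le4\,\mathbb E\max_{i\le d}\frac1N\sum_j\epsilon_jY_i(z_j)\le4\sqrt{2\log d/N}.
$$

The last assertion of Theorem B.2 now follows from (A.2). By (A.1), any class on which $A(\eta)\le A$ satisfies

$$
\mathcal E_N\le\eta+C\sqrt{\log(dA)/N}. \tag{B.1}
$$

Let $X$ have the true law, and let $\varphi'$ be a selection of subgradients bounded by $2$. The tangent at $v\in\mathcal W$ is

$$
a_v(\omega)=\mathbf a_v^\top\omega,\qquad
\mathbf a_v=\mathbb E\bigl[\varphi(v^\top X)\mathbf 1+\varphi'(v^\top X)\bigl(X-(v^\top X)\mathbf 1\bigr)\bigr].
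$$

It satisfies $a_v\le J^\star$ on $\mathcal W$, with equality at $v$. Write $\|w\|_X^2=\mathbb E(w^\top X)^2$. For every admissible loss, $J^\star(\omega)-a_v(\omega)\le4\|\omega-v\|_X$. For quadratic utility, this difference equals $\frac12\|\omega-v\|_X^2$.

In the quadratic case, the tangents at a maximal set with gaps greater than $\eta$ therefore show that $A(4\eta)\le M(\eta)$. Applying (B.1) and letting $\eta\downarrow r_X$ proves the upper bound in Theorem B.3.

We next use Maurey's empirical method (Pisier, 1981). Let $V_s$ be the set of averages of $s$ vertices of the simplex, so that $|V_s|\le\binom{d+s}{s}$. If the vertices are drawn independently with probabilities $\omega$, their average $v$ satisfies $\mathbb E_v\|\omega-v\|_X^2\le1/s$. Hence

$$
J^\star-\max_{v\in V_s}a_v\le4/\sqrt s, \tag{B.2}
$$

and the right side improves to $1/(2s)$ for quadratic utility.

*Linear utility.* Here $A(\eta)=1$ for all $\eta$, so (B.1) suffices.

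*Quadratic utility.* Write $r=r(d,N)$, and let $\Lambda\ge1$ be the logarithm in the relevant line of (3.1). We first note that, uniformly over the permitted $d$ and $N$,

$$
r\to0\quad\text{and}\quad\frac{Nr^2}{\log(dN)}\to\infty\qquad\text{as }C_0\to\infty. \tag{B.3}
$$

For $N\le d^3$, this follows from $N/\Lambda\ge C_0/4$, $Nr^2=N^{1/3}\Lambda^{2/3}$ and $\log(dN)\le\Lambda+2\log N$. For $N>d^3$, it follows from $r\le1/d$, $Nr^2=d\Lambda$ and $\log(dN)\le\Lambda+4\log d$.

Take $s=\lceil1/r\rceil$. If $N\le d^3$, then $rd=(\Lambda d^3/N)^{1/3}\ge1$, so $s\le d$ and

$$
\log|V_s|\le s\log(2erd)\lesssim\Lambda/r=Nr^2.
$$

If $N>d^3$, then $s/d\le2\sqrt{N/d^3}$ and

$$
\log|V_s|\le d\log\bigl(e(1+s/d)\bigr)\lesssim d\Lambda=Nr^2.
$$

In both cases (B.1) and (B.3) give $\mathcal E_N\lesssim r$.

*Kinked utility.* Put $\Lambda=\log(ed^2/N)$, $r=(\Lambda/N)^{1/4}$ and $s=\lceil r^{-2}\rceil$. Then $r^2d=(\Lambda d^2/N)^{1/2}\ge1$, and $\log|V_s|\le s\log(2er^2d)\lesssim\Lambda/r^2=Nr^2$. Also $\log d\le\Lambda+\log N\lesssim\sqrt{N\Lambda}=Nr^2$. Equations (B.1) and (B.2) give $\mathcal E_N\lesssim r$. ∎

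### B.4 A generator whose slack disappears in simulation

As in the lower bounds of Shalev-Shwartz et al. (2009) and Feldman (2016), we prepare many separated decisions and let the sample favor one. Here we must also keep the population slack positive at every portfolio.

We first need a deviation bound along a direction chosen from the sample mean.

**Lemma B.4.** *Let $z_1,\dots,z_N$ be independent standard Gaussian vectors, and let $u$ be a unit vector that is a measurable function of $\bar z$. Let $w_1,\dots,w_N$ be i.i.d. and independent of the $z_j$. Suppose $H$ takes values in an interval of length one and, for some $\beta\in(0,1]$,*

$$
H(x',w)-H(x,w)\le-\beta\bigl(\chi(x')-\chi(x)\bigr)\qquad\text{whenever }x'\ge x.
$$

*Let $0<\Delta\le1/2$, and let $g$ be an independent standard normal variable. Then*

$$
\frac1N\sum_jH(u^\top z_j,w_j)\le\mathbb EH(g,w_1)-\beta\Delta/4,
$$

*except with probability at most $\mathbb P(u^\top\bar z<2\Delta)+5/(N\beta^2\Delta^2)$.*

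*Proof.* Let $g_0\sim\mathcal N(0,1/N)$ be independent of everything else, and put $g_j=u^\top(z_j-\bar z)+g_0$. The residuals $z_j-\bar z$ are independent of $\bar z$. Conditionally on $\bar z$, the vector $(g_1,\dots,g_N)$ is therefore centered Gaussian with identity covariance.

If $u^\top\bar z\ge2\Delta$ and $g_0\le\Delta$, then $u^\top z_j\ge g_j+\Delta$, and so $H(u^\top z_j,w_j)\le H(g_j+\Delta,w_j)$ for all $j$. Since $\mathbb P(-1\le g\le1/2)>1/2$,

$$
\mathbb EH(g+\Delta,w_1)\le\mathbb EH(g,w_1)-\beta\Delta/2.
$$

By Chebyshev's inequality, the average of $H(g_j+\Delta,w_j)$ exceeds its mean by $\beta\Delta/4$ with probability at most $4/(N\beta^2\Delta^2)$. Finally, $\mathbb P(g_0>\Delta)\le1/(N\Delta^2)$. ∎

We now fix the data for the main construction. Let $\varphi$ be admissible, and let $X(z')$ be a market with at least $n$ latent coordinates. Write $J^\star$ and $\hat J^\star$ for its population and empirical objectives. Let $k$ be an integer with $k_0\le k\le N$, where $k_0$ is a large absolute constant. Put

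$$
\eta=\sqrt{k/N},\qquad m=b\eta/320.
$$

We take $k_0$ large enough that $1/N\le m/4$. Suppose that portfolios $\omega_{\alpha,i}$, indexed by $\alpha\in\{\pm1\}^k$ and $1\le i\le n$, satisfy

$$
J^\star(\omega_{\alpha,i})\in[\ell,\ell+1/N],\qquad
D(\omega_{\alpha,i},\omega_{\alpha',i'})>\eta\quad\text{for }\alpha\ne\alpha', \tag{B.4}
$$

where $\ell$ is the least of these values of $J^\star$. Extend the latent vector to $z=(z',\zeta)$ with $\zeta\in\mathbb R^k$, and define

$$
\hat\alpha=\operatorname{sign}(\bar\zeta),\qquad
\hat\imath=\arg\max_{i\le n}\bar z'^{(i)},\qquad
\tilde\omega=\omega_{\hat\alpha,\hat\imath}.
$$

**Proposition B.5.** *Suppose $|h-\ell|<m$ and $\mathbb P(\hat J^\star(\tilde\omega)<h)\ge0.97$. There is a portfolio instance with $\hat\theta=\theta^\star$, true sampler $X$ and $\bar\mu\ge m$ in which, with probability at least $0.9$, every SRO decision satisfies*

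$$
J^\star(\hat\omega)\ge\ell\quad\text{and}\quad\hat U_N(\hat\omega)\le h.
$$

*A second instance, with the same output law at every parameter, has $\Gamma_N\le-m/2$ with probability at least $0.9$. Both have a Euclidean ball and $O(k+\log n+d\log N)$ parameters.*

*Proof.* We apply Lemma A.1 to $Y_0=X$ and two further families of samplers.

**Step 1: samplers that create the slack.** By (B.2), there is a finite $V\subset\mathcal W$ with $\log|V|\lesssim d\log N$ and $\max_{v\in V}a_v\ge J^\star-m$. Since $X$ is a market, $|J^\star|\le3b/2$ and $\|\mathbf a_v\|_\infty\le9b/2$ for every $v\in\mathcal W$.

Call $\alpha$ *active* for $v$ if $a_v(\omega_{\alpha,i})\ge J^\star(\omega_{\alpha,i})-\eta$ for some $i$. At most one $\alpha$ is active. Otherwise, evaluating $a_v\le J^\star$ at the midpoint of the two portfolios would give a gap of at most $\eta$. Let $\alpha(v)$ be the active index, or an arbitrary index if none is active.

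Put $\xi_\alpha(\zeta)=b\chi(\alpha^\top\zeta/\sqrt k)$. For $|t|\le1/2-b$, define

$$
\psi(t)=\mathbb E\varphi(t+\xi_\alpha),\qquad
\hat\psi_\alpha(t)=\frac1N\sum_j\varphi\bigl(t+\xi_\alpha(\zeta_j)\bigr).
$$

The function $\psi$ does not depend on $\alpha$. All these functions are convex, with slopes in $[-3/2,-1/2]$. Since

$$
\psi(2b)\le\varphi(b)\le\ell\le\varphi(-b)\le\psi(-2b),
$$

there is $t_0\in[-2b,2b]$ with $\psi(t_0)=\ell$. Let $-1/K$ be a subgradient of $\psi$ at $t_0$, so that $K\in[2/3,2]$. For $v\in V$, define

$$
Y_v(z)=\bigl(t_0+\xi_{\alpha(v)}(\zeta)-K(2m-\ell)\bigr)\mathbf 1-K\mathbf a_v.
$$

This sampler is $b$-Lipschitz. Its portfolio return is $t_v(\omega)+\xi_{\alpha(v)}$, where

$$
t_v(\omega)=t_0-K\bigl(a_v(\omega)+2m-\ell\bigr),\qquad |t_v(\omega)|\le15b<1/2-b.
$$

In particular, its values lie in $[-1/2,1/2]^d$. By the subgradient inequality, its expected loss satisfies $\psi(t_v(\omega))\ge a_v(\omega)+2m$. Consequently,

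$$
\max_{v\in V}\psi(t_v(\omega))\ge J^\star(\omega)+m\qquad\text{for all }\omega\in\mathcal W, \tag{B.5}
$$

which gives $\bar\mu\ge m$.

**Step 2: these samplers are all low at $\tilde\omega$.** The summands of $\hat\psi_\alpha(t_0)$ lie in an interval of length $3b$. By Hoeffding's inequality, except with probability $2^ke^{-2k}$,

$$
\max_\alpha\hat\psi_\alpha(t_0)\le\ell+3b\eta. \tag{B.6}
$$

Apply Lemma B.4 to the $\zeta_j$ with $u=\hat\alpha/\sqrt k$, $H(x)=\varphi(t_0+b\chi(x))$, $\beta=b/2$ and $\Delta=\eta/4$. The variable $u^\top\bar\zeta=\|\bar\zeta\|_1/\sqrt k$ has mean $\sqrt{2/\pi}\,\eta$ and variance at most $1/N$. It is therefore below $2\Delta$ with probability at most $12/k$. Hence, except with probability $C/k$,

$$
\hat\psi_{\hat\alpha}(t_0)\le\ell-b\eta/32=\ell-10m. \tag{B.7}
$$

For large $k_0$, both (B.6) and (B.7) hold with probability at least $0.99$. On this event, there are two cases for $v\in V$.

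- If $\alpha(v)=\hat\alpha$, then $a_v(\tilde\omega)+2m-\ell\le3m$, so $t_v(\tilde\omega)\ge t_0-6m$. By (B.7), the empirical loss at $\tilde\omega$ is at most $\ell-10m+9m$.
- If $\alpha(v)\ne\hat\alpha$, then $\hat\alpha$ is not active for $v$. Thus $a_v(\tilde\omega)+2m-\ell\le3m-\eta\le-\eta/2$, so $t_v(\tilde\omega)\ge t_0+\eta/3$. By (B.6), the empirical loss at $\tilde\omega$ is at most $\ell+3b\eta-\eta/6$.

In both cases the empirical loss is at most $\ell-m$.

Choose $h'\in(\ell-m,h)$ with $\mathbb P(\hat J^\star(\tilde\omega)\le h')\ge0.96$. With probability at least $0.95$, the samplers $X$ and $Y_v$, $v\in V$, then all have empirical loss at most $h'$ at $\tilde\omega$.

**Step 3: samplers that transfer the error to the optimum.** Put $h_0=(h+h')/2$ and $S_{\alpha,i}(z)=\alpha^\top\zeta+z'^{(i)}$. Almost surely, $(\hat\alpha,\hat\imath)$ is the unique maximizer of the sample mean $\bar S_{\alpha,i}$. Hence there are deterministic $R,\gamma>0$ such that, with probability at least $0.99$, all $|S_{\alpha,i}(z_j)|\le R$ and the largest sample mean exceeds all others by at least $\gamma$.

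Let $\varphi^{-1}$ be the inverse of $\varphi$ restricted to $[-1/2,1/2]$. It is $2$-Lipschitz, and its domain contains $[-1/4,1/4]$. Define

$$
Y_{\alpha,i}(z)=\varphi^{-1}\bigl(h_0+\kappa R\,\chi(S_{\alpha,i}(z)/R)\bigr)\mathbf 1+\kappa^2\mathbf a_{\omega_{\alpha,i}}.
$$

Since $|h_0|\le2b$, we can choose $\kappa>0$ so small that these samplers are $1$-Lipschitz with values in $[-1/2,1/2]^d$. We also require $2\kappa<\gamma$ and $\kappa R+\kappa^2<(h-h')/2$.

The empirical objective $F_{\alpha,i}(\omega)$ of $Y_{\alpha,i}$ is a strictly decreasing function of $a_{\omega_{\alpha,i}}(\omega)$. On the event just described, it is within $\kappa^2$ of $h_0+\kappa\bar S_{\alpha,i}$ at every $\omega$. Thus $F=F_{\hat\alpha,\hat\imath}$ dominates every other $F_{\alpha,i}$ and takes values in $(h',h)$.

Together with Step 2, this gives $\hat U_N(\tilde\omega)=F(\tilde\omega)$ with probability at least $0.9$. Every SRO decision then satisfies

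$$
F(\hat\omega)\le\hat U_N(\hat\omega)\le\hat U_N(\tilde\omega)=F(\tilde\omega)\le h.
$$

Strict monotonicity yields

$$
J^\star(\hat\omega)\ge a_{\tilde\omega}(\hat\omega)\ge a_{\tilde\omega}(\tilde\omega)=J^\star(\tilde\omega)\ge\ell.
$$

There are $1+|V|+2^kn$ samplers, which gives the stated number of parameters.

**Step 4: the second instance.** Replace every $\alpha(v)$ by one fixed $\alpha_0$, and change nothing else. Since $\zeta$ is independent of $z'$, the joint law of each pair $(X,Y_v)$ is unchanged. Each $G_\theta$ combines $X$ with at most one other sampler, so its law is unchanged as well.

By (B.5), we now have $\hat U_N\ge J^\star+m-Z$, where $Z=\sup_t|\hat\psi_{\alpha_0}(t)-\psi(t)|$. Let $Q$ and $Q_N$ be the population and empirical distribution functions of $\xi_{\alpha_0}$. Integration by parts gives

$$
\mathbb EZ\le\frac32\int_{-b}^b\mathbb E|Q_N(x)-Q(x)|\,dx\le\frac{3b}{2\sqrt N}.
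$$

By Markov's inequality, $\mathbb P(Z>m/2)\le960/\sqrt k\le0.1$ for large $k_0$. ∎

**Corollary B.6.** *Fix an admissible loss and a market. Suppose $N\eta_0^2\ge C\log N$, for a sufficiently large $C$, and at least $e^{N\eta_0^2}$ portfolios have pairwise midpoint gaps greater than $\eta_0>0$. Then $\mathcal E_N\ge c\eta_0$ over the portfolio instances with this true law.*

*Proof.* The range of $J^\star$ has length less than one, so $\eta_0<1$. Take $k=\lfloor N\eta_0^2\rfloor$, which lies in $[k_0,N]$, and divide that range into $N$ intervals. One of them contains the values of at least $e^{N\eta_0^2}/N\ge2^k$ portfolios. This gives (B.4) with $n=1$.

Put $h=\ell+m/2$. Here $\tilde\omega$ is independent of the $z'_j$, so Chebyshev's inequality gives $\mathbb P(\hat J^\star(\tilde\omega)\ge h)\le C/k\le0.03$. Proposition B.5 then gives $\Gamma_N+\bar\mu\ge m/2\ge c\eta_0$ with probability at least $0.9$. ∎

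### B.5 Proof of the lower bounds

**Theorem B.3.** If $r_X$ exceeds a large constant times $\sqrt{\log N/N}$, apply Corollary B.6 with $\eta_0=r_X/2$. Otherwise the claim follows from $\mathcal E_N\ge0$. ∎

For the remaining bounds we use the Gilbert–Varshamov argument. For every alphabet size $q\ge2$ and length $t\ge1$, there is a code with at least $q^{t/4}$ words, any two of which differ in more than $t/8$ positions. Indeed, a Hamming ball of radius $t/8$ contains at most $2^{0.55t}q^{t/8}\le q^{3t/4}$ words, so greedy selection suffices.

**Theorem B.2 and Theorem B.1(2).** Write $r=r(d,N)$ and $n=\lfloor d/2\rfloor$, and let $\Lambda$ be the logarithm in (3.1). We first find a subset $\mathcal S$ of the simplex on $n$ coordinates such that

$$
\log|\mathcal S|\ge c_1Nr^2,\qquad \|x-x'\|_2^2\ge c_1r\quad\text{for distinct }x,x'\in\mathcal S, \tag{B.8}
$$

with $c_1>0$ absolute. This is a form of the classical entropy estimate of Schütt (1984), and we give a direct construction.

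*Case $N\le d^3$.* Take $t=\lfloor1/(12r)\rfloor$ blocks of $q=\lfloor n/t\rfloor$ coordinates. By (B.3), $t\asymp1/r$. Since $rd\ge1$ and $n\ge d/3$, we have $q\ge3rd$, and hence $\log q\ge\Lambda/3$. A codeword selects one coordinate in each block and gives it weight $1/t$. Squared distances are at least $1/(4t)\ge3r$, and $\log|\mathcal S|\gtrsim\Lambda/r=Nr^2$.

*Case $N>d^3$.* Put $\nu=N/d^3$, $t=\lfloor n/2\rfloor$ and $q=\lceil2\nu^{1/8}\rceil$. Use $t$ pairs of coordinates. A symbol $a\in\{1,\dots,q\}$ gives its pair the weights $t^{-1}(a/q,\,1-a/q)$. Since $rd=\sqrt{\Lambda/\nu}\le\sqrt2\,\nu^{-1/4}$, squared distances are at least

$$
\frac1{4tq^2}\ge\frac{\nu^{-1/4}}{9d}\ge\frac r{13}.
$$

Also $\log q\ge\Lambda/8$, so $\log|\mathcal S|\gtrsim d\Lambda=Nr^2$. This proves (B.8).

Now take the independent market, for which $J^\star(\omega)=\tau^2\|\omega\|_2^2/2$. Place $\mathcal S$ on coordinates $n+1,\dots,2n$. For $i\le n$ and $x\in\mathcal S$, the portfolio $(e_i+x)/2$ has true loss $\tau^2(1+\|x\|_2^2)/8$, which does not depend on $i$. Two such portfolios with different $x$ have midpoint gap at least $\tau^2c_1r/32$.

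Let $k=\lfloor c_2Nr^2\rfloor$, where $0<c_2\le c_1/2$ and $\sqrt{c_2}<\tau^2c_1/32$. By (B.3), for large $C_0$,

$$
k_0\le k\le N,\qquad k>25\log n,\qquad 2^kN\le|\mathcal S|.
$$

Dividing the range of $J^\star$ into $N$ intervals, we find $2^k$ points $x_\alpha\in\mathcal S$ for which $\omega_{\alpha,i}=(e_i+x_\alpha)/2$ satisfy (B.4). Here $m\asymp r$. Set

$$
h=\ell-\frac b{64}\sqrt{\frac{\log n}{N}}.
$$

The inequality $k>25\log n$ gives $|h-\ell|<m$.

Condition on the $\zeta_j$, which fixes $\hat\alpha$. Apply Lemma B.4 to the first $n$ coordinates of the $z'_j$, with

$$
u=e_{\hat\imath},\quad w_j=x_{\hat\alpha}^\top X(z'_j),\quad
H(x,w)=\varphi\!\left(\frac{b\chi(x)+w}{2}\right),\quad
\beta=\frac b4,\quad\Delta=\frac12\sqrt{\frac{\log n}{N}}.
$$

The $w_j$ depend only on the other coordinates, as the lemma requires. The maximum of $n$ independent standard normal variables exceeds $\sqrt{\log n}$ with probability tending to one. Thus, for large $C_0$, with probability at least $0.97$,

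$$
\hat J^\star(\tilde\omega)\le\ell+\frac1N-\frac b{32}\sqrt{\frac{\log n}{N}}<h.
$$

Proposition B.5 supplies both instances of Theorem B.2. They use $d+k$ latent coordinates. If $N\le d^3$, then $\Lambda\le1+3\log(rd)\le3rd$, so $Nr^2\le3d$. If $N>d^3$, then $Nr^2\le d\log N$. Hence $k=O(d\log N)$, which gives the stated dimensions.

The first instance has $\Gamma_N>0$ with probability at least $0.9$. Therefore $\mathcal E_N\ge m\gtrsim r$, which completes Theorem B.1(2). ∎

**Theorem B.1(1).** Let every $G_\theta$ be the independent market, so that $J^\star\equiv0$ and $\bar\mu=0$. Let $\hat\imath$ be the coordinate with the largest latent sample mean. Apply Lemma B.4 with $u=e_{\hat\imath}$, $H(x)=-b\chi(x)$, $\beta=b$ and $\Delta=\frac12\sqrt{\log d/N}$. For large $C_0$, it gives $\Gamma_N\ge c\sqrt{\log d/N}$ with probability at least $0.9$. ∎

**Theorem B.1(3).** Use the independent market, with $\Lambda=\log(ed^2/N)$ and $r=(\Lambda/N)^{1/4}$. Take $t=\lfloor1/(4r^2)\rfloor$ blocks of $q=\lfloor d/t\rfloor$ coordinates. The number $t$ is large when $C_0$ is large. Also $q\ge3r^2d$, so $\log q\ge\Lambda/2$. As before, a codeword places weight $1/t$ on one coordinate in each block. This gives at least $\exp(cNr^2)$ portfolios.

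The returns of two of them are $B_0+B_1$ and $B_0+B_2$, where $B_0$ collects the blocks on which they agree. The three variables are independent. By Chebyshev's inequality, $\mathbb P(|B_0|\le2\tau/\sqrt t)\ge3/4$. Each of $tB_1$ and $tB_2$ is a sum of more than $t/8$ independent copies of $X_1$. For large $t$, the central limit theorem therefore gives

$$
\mathbb P(B_1\ge3\tau/\sqrt t)\ge c,\qquad\mathbb P(B_2\le-3\tau/\sqrt t)\ge c.
$$

With probability bounded below, the two returns thus have opposite signs and magnitudes at least $\tau/\sqrt t$. For the kinked loss,

$$
\frac{\varphi(x)+\varphi(y)}2-\varphi\!\left(\frac{x+y}2\right)=\frac12\min\{|x|,|y|\}\,\mathbf 1_{\{xy<0\}}.
$$

Every midpoint gap is therefore at least $c/\sqrt t\ge cr$. Since $Nr^2\ge\sqrt N$, Corollary B.6 applies for large $C_0$, with $\eta_0$ a small constant multiple of $r$. It gives $\mathcal E_N\gtrsim r$. ∎
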